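# Wavelet estimation of a density in a two-class mixture model with unknown mixing proportion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a bounded density $f\in B^s_{r,q}([0,1]^d)$ under $L^p$ risk, $1\le p<\infty$, from the mixture $\theta+(1-\theta)f$ when $\theta$ is unknown. The model is identified by the tail condition $\mu\{f\le t\}\ge c_0t^\alpha$. We construct two wavelet estimators that use neither $\theta$, nor the smoothness, nor $\alpha$. For $\alpha=0$, the first attains the exponent $\gamma$ that Kou and Chen obtained with known $\theta$, with a smaller logarithmic factor. In general the minimax exponent is
$$\min\Big\{\gamma,\ \frac{s}{2s+d+\alpha_*d/r}\Big\},\qquad \alpha_*=\min\Big\{\alpha,\frac d{(s-d/r)_+}\Big\}<\infty .$$
Thus, for $r<\infty$, not knowing $\theta$ can cost a power of $n$. The upper and lower bounds agree up to constants on an explicit parameter range, and within a factor $(\ln n)^2$ elsewhere. We also show that no single estimator attains the minimax exponent on all the classes. The lower bounds require a large enough Besov radius, a small enough $c_0$, and $n(1-\theta)^2\ge n^\eta$ for some $\eta>0$.

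**Keywords:** nonparametric estimation; wavelet estimator; mixing proportion; Besov space; minimax rate

**Mathematics Subject Classification:** 62G07, 62G20

## 1. Introduction and main results

Suppose that $X_1,\dots,X_n$ are independent observations in $\Omega=[0,1]^d$ with density
$$g(x)=\theta+(1-\theta)f(x),\tag{1.1}$$
where $\theta\in[0,1)$ and $f$ is a bounded probability density. We write $\mu$ for Lebesgue measure. The goal is to recover $f$ when $\theta$ is also unknown. This is the usual situation in multiple testing, where $\theta$ is the proportion of true null hypotheses.

Kou and Chen [1] studied (1.1) for $f\in B^s_{r,q}$; their $\tilde p$ is our $r$. For $s>d/r$ or $r>p$, their Theorem 1.2 bounds the risk $\mathrm E\|\cdot\|_p^p$ of a thresholding estimator by $(\ln n)^{3p/2}n^{-\gamma p}$, with $\gamma$ as in (1.4) below. Their estimator is computed from $\theta$, and their proof keeps $\theta$ away from $1$. With $\theta$ given, the problem is a rescaled density estimation problem, whose exponents are known from Donoho et al. [2] and Goldenshluger and Lepski [3]. Kou and Liang [4] later gave lower bounds and wavelet estimators for a hidden density in a mixture model.

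When $\theta$ is unknown, a condition on $f$ is needed to identify it. A standard one is $\operatorname{ess\,inf}f=0$ [5]. For monotone $f$, Nguyen and Matias [6] showed that the parametric rate for $\theta$ depends on whether $f$ vanishes on an interval. Chagny et al. [7] obtained adaptive pointwise Hölder rates for $f$ when it vanishes on a known interval. The extreme value of a function has been studied in regression over Hölder classes [8], and in optimization over Besov classes with $s>d/r$ [9]. These works do not give the $L^p$ rate for $f$ over Besov classes when $\theta$ is unknown. This paper determines its exponent, which depends jointly on the spatial inhomogeneity of $f$ and on the size of its low level sets.

We use the tensor-product boundary-corrected orthonormal wavelet basis of $L^2(\Omega)$ from [10]. It is taken of class $C^m$ and reproduces polynomials of degree less than $m$. It consists of finitely many scaling functions $\Phi_\lambda$, $\lambda\in\Lambda_\circ$, and wavelets $\Psi_\lambda$, $\lambda\in\Lambda_j$, $j\ge j_0$. Let $\mathscr P$ and $\mathscr Q_j$ be the projections onto the scaling functions and onto level $j$. For $0<s<m$ and $1\le r,q\le\infty$, put
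$$\|u\|_{B^s_{r,q}}=\|\mathscr Pu\|_r+\big\|(2^{js}\|\mathscr Q_ju\|_r)_{j\ge j_0}\big\|_{\ell^q}.$$
The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$, $\theta$ and $f$, and $a\sim b$ means $a\lesssim b\lesssim a$. The following facts are standard; see [10] and [11, Section 4.3].

**Lemma 1.1.** *For $1\le r\le\infty$ and $\lambda\in\Lambda_j$:*

1. *$|\Lambda_j|\lesssim2^{jd}$, $\int\Psi_\lambda=0$, $\|\Psi_\lambda\|_\infty\lesssim2^{jd/2}$, and $\Psi_\lambda$ is supported in a cube of side $\lesssim2^{-j}$;*
2. *$\|\sum_{\lambda\in\Lambda_j}c_\lambda\Psi_\lambda\|_r\sim2^{jd(1/2-1/r)}\|c\|_{\ell^r}$;*
3. *$\|\mathscr Q_ju\|_r\lesssim\min\{\|u\|_r,\,2^{-jm}\|u\|_{W^m_r}\}$.*

Summing (3) over $j$ shows that, for $0<h\le1$,
$$\|u\|_r\lesssim a,\quad\|u\|_{W^m_r}\lesssim ah^{-m}\quad\Longrightarrow\quad\|u\|_{B^s_{r,q}}\lesssim ah^{-s}.\tag{1.2}$$

Fix $q$, $L\ge1$ and $0<c_0\le1$. For $0\le\alpha<\infty$, let $\mathcal F^{s,r}_\alpha$ be the set of densities with $\|f\|_{B^s_{r,q}}\le L$, $\|f\|_\infty\le L$ and
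$$\mu\{f\le t\}\ge c_0t^\alpha,\qquad0<t\le1.\tag{1.3}$$
For $\alpha=\infty$, replace (1.3) by $\operatorname{ess\,inf}f=0$. The classes increase with $\alpha$. The case $\alpha=0$ says that $f$ vanishes on a set of measure at least $c_0$, of unknown location and arbitrary shape.

With the convention $d/0=\infty$, define
$$\sigma=(s-d/r)_+,\qquad d_*=\min\{sr,d\},\qquad p_*=\frac{r(2s+d)}d,\qquad\alpha_*=\min\{\alpha,d/\sigma\},$$
$$\gamma=\min\Big\{\frac s{2s+d},\ \frac{\sigma+d_*/p}{2\sigma+d}\Big\},\qquad\zeta=\frac s{2s+d+\alpha_*d/r}.\tag{1.4}$$
We assume $\alpha_*<\infty$, which excludes only the case $\alpha=\infty$, $s\le d/r$. The first term defines $\gamma$ when $p\le p_*$, and the second when $p\ge p_*$. If $\alpha\sigma\ge d$, then $\zeta=\sigma/(2\sigma+d)$.

We now construct the estimators. Let $\mathbb P_1$ and $\mathbb P_2$ be the empirical measures of two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. Put $t_n=\sqrt{\ln n/n}$, and let $j_1$ be the largest integer with $2^{j_1d}\le n/\ln n$. Let $\hat B$ be the maximum of $\mathbb P_1(Q)/\mu(Q)$ over the dyadic cubes $Q$ of side $2^{-j_1}$. Write $\hat a_\lambda=\int\Phi_\lambda\,d\mathbb P_1$ and $\hat b_\lambda=\int\Psi_\lambda\,d\mathbb P_1$, and set
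$$\hat g=\sum_{\lambda\in\Lambda_\circ}\hat a_\lambda\Phi_\lambda+\sum_{j=j_0}^{j_1}\sum_{\lambda\in\Lambda_j}\hat b_\lambda\,I_{\{|\hat b_\lambda|>2\kappa\sqrt{\hat B}\,t_n\}}\Psi_\lambda .$$

For each $v_i=2^{-i}\ge t_n^2$, $i\ge0$, let $A_i$ be a set of measure $v_i$ on which $\hat g$ takes its smallest values, with ties broken by the first coordinate. Define
$$\hat\theta=\min_i\Big\{\frac{\mathbb P_2(A_i)}{v_i}+\frac{\kappa t_n}{\sqrt{v_i}}\Big\},\qquad\tilde\theta=\inf_\Omega\hat g,$$
$$\hat f=\frac{\hat g-\hat\theta}{\max\{1-\hat\theta,1/n\}},\qquad\tilde f=\frac{\hat g-\tilde\theta}{\max\{1-\tilde\theta,1/n\}}.$$
None of these uses $\theta,s,r,q,L,\alpha$ or $c_0$. The idea of minimizing an upper confidence bound for a mass ratio comes from Blanchard et al. [12] and from the best bin estimator of Garg et al. [13]; see also [14,15].

**Theorem 1.1.** *Let $1\le p<\infty$ and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $p$, $d$ and the basis. There is a constant $C$ such that the following hold for all $\theta\in[0,1)$ and $f\in\mathcal F^{s,r}_\alpha$ with*
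$$N:=n(1-\theta)^2/\ln n\ge C .$$
*Put $\ell_N=\ln N$ if $p=p_*$, and $\ell_N=1$ otherwise.*

1. *If $\alpha\sigma\le d$, then*
$$\mathrm E\|\hat f-f\|_p^p\lesssim\ell_NN^{-\gamma p}+N^{-\zeta p},\qquad\mathrm E|\hat\theta-\theta|^p\lesssim(1-\theta)^pN^{-\zeta p}.$$
2. *If $\alpha\sigma\ge d$, then*
$$\mathrm E\|\tilde f-f\|_p^p\lesssim N^{-\zeta p},\qquad\mathrm E|\tilde\theta-\theta|^p\lesssim(1-\theta)^pN^{-\zeta p}.$$
3. *If $\alpha\sigma>d$ and $\alpha<\infty$, then $\mathrm E\|\hat f-f\|_p^p\lesssim N^{-p/(2+\alpha)}$.*

**Remark 1.1.** For $\alpha=0$ and fixed $\theta$, part (1) gives $\ell_N(\ln n)^{\gamma p}n^{-\gamma p}$. Since $\gamma p+1<3p/2$, this is smaller than the bound in [1], although $\theta$ is not used. The theorem also allows $\theta\to1$ and all $s\le d/r$. If $\theta$ is known, Lemma 3.2 gives the bound $\ell_NN^{-\gamma p}$ for $(\hat g-\theta)/(1-\theta)$ without (1.3). That case is essentially classical [2,3], and we claim no novelty for it.

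For the lower bounds, fix $\eta\in(0,1)$ and let $\varepsilon=\varepsilon_n\in(0,1/2]$ satisfy $n\varepsilon^2\ge n^\eta$. In Theorems 1.2 and 1.3 we write $N=n\varepsilon^2/\ln n$ and
$$R_n(\bar f,\mathcal F)=\sup_{\theta\le1-\varepsilon,\ f\in\mathcal F}\big(\mathrm E\|\bar f-f\|_p^p\big)^{1/p},\qquad R_n^*=\inf_{\bar f}R_n(\bar f,\mathcal F^{s,r}_\alpha),$$
where the infimum is over all estimators.

**Theorem 1.2.** *Let $L$ be large enough and $c_0$ small enough. For all large $n$:*

1. *$R_n^*\gtrsim N^{-\gamma}$ if $p\ge p_*$, and $R_n^*\gtrsim(N\ln n)^{-\gamma}$ if $p<p_*$.*
2. *If $\alpha>0$, then $R_n^*\gtrsim N^{-\zeta}(\ln n)^{-2}$. If $\alpha(2s-d/r)>d$, then $R_n^*\gtrsim N^{-\zeta}$.*

*Consequently, the upper bounds of Theorem 1.1(1)–(2) determine $R_n^*$ within a factor of order $(\ln n)^2$, and the minimax exponent is $\min\{\gamma,\zeta\}$. If $r<\infty$, $\alpha>0$, and either $\alpha(2s-d/r)>d$ or $\gamma\le\zeta$, then*
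$$R_n^*\sim N^{-\min\{\gamma,\zeta\}}.$$

**Remark 1.2.** If $r<\infty$ and $p\le p_*$, then $\zeta<\gamma$ for every $\alpha>0$, so not knowing $\theta$ costs a power of $n$. There is no such cost for Hölder classes, where $r=\infty$. If $p>p_*$, the rate is unaffected up to constants as long as $\zeta\ge\gamma$.

Theorem 1.1 uses different estimators on the two sides of $\alpha\sigma=d$. The next result shows that this cannot be avoided in general.

**Theorem 1.3.** *Let $k\ge1$ be an integer, $1\le r_1<\infty$ and $s_1=k+d/r_1<m$. Let $0<s<m$, $1\le r\le\infty$ and $\alpha\ge d/k$. Let $L$ be large enough and $c_0$ small enough. If a sequence of estimators satisfies*
$$R_n(\bar f,\mathcal F_0^{s_1,r_1})\lesssim N^{-\gamma'}\quad\text{for some }\gamma'>\frac k{2k+d},\tag{1.5}$$
*then $R_n(\bar f,\mathcal F_\alpha^{s,r})\gtrsim N^{-k/(2k+d)}$ for all large $n$.*

**Remark 1.3.** The minimax exponent on $\mathcal F_0^{s_1,r_1}$ is $\min\{s_1/(2s_1+d),(k+d/p)/(2k+d)\}$, which exceeds $k/(2k+d)$. So (1.5) holds for every estimator that is minimax there up to logarithms, including $\hat f$. If $\sigma>k$, such an estimator misses the minimax exponent $\sigma/(2\sigma+d)$ on $\mathcal F^{s,r}_\alpha$. For $\alpha=d/k$ and $\sigma>k$, Theorem 1.1(3) shows that $\hat f$ has the smallest order of risk compatible with (1.5), including the logarithm.

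**Remark 1.4.** If $0<\sigma<1$, the embedding $B^s_{r,q}\subset C^\sigma$ gives $f(x)\lesssim|x-x_0|^\sigma$ at a zero $x_0$ of $f$. Then (1.3) holds with exponent $d/\sigma$ and a possibly smaller $c_0$. Hence $\hat f$ alone attains the minimax exponent for every $\alpha\in[0,\infty]$ when $0<\sigma<1$. For $\sigma>1$ and $\alpha\ge d$, Theorem 1.3 with $k=1$ rules this out for every estimator satisfying (1.5).

## 2. Examples

The following examples evaluate the exponents in the theorems. They are not simulations.

**Example 1.** Take $d=1$, $s=2$, $r=1$, so that $\sigma=1$ and $p_*=5$. Table 1 lists the minimax exponents. The value $\alpha=1/2$ corresponds to a quadratic zero of $f$.

**Table 1.** Minimax exponents over $B^2_{1,q}([0,1])$.

| | $\theta$ known | $\alpha=0$ | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha\ge1$ |
|---|---|---|---|---|---|
| $p=2$ | $2/5$ | $2/5$ | $8/21$ | $4/11$ | $1/3$ |
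| $p=10$ | $11/30$ | $11/30$ | $11/30$ | $4/11$ | $1/3$ |

**Example 2.** Take $d=2$ and $s=r=1$, a case outside the range of [1]. For every finite $\alpha$, the minimax exponent is $\min\{1/(2p),\,1/(4+2\alpha)\}$, and $\hat f$ attains it.

**Example 3.** Take $d=1$ and $p=2$. The minimax exponents on $\mathcal F_0^{3,1}$ and $\mathcal F_{1/2}^{4,\infty}$ are $3/7$ and $4/9$. By Theorem 1.3 with $k=2$, no estimator has an exponent above $2/5$ on both classes. The estimator $\hat f$ has exponents $3/7$ and $2/5$.

## 3. Relevant results and proofs

Until the end of the proof of Theorem 1.1, put
$$\varepsilon=1-\theta,\qquad\tau=t_n/\varepsilon=N^{-1/2},\qquad\rho=N^{-s/(2s+d)},\qquad e=(\hat g-g)/\varepsilon .$$
Let $G$ be the law of $X_1$, and note that $g\le L$. Call an event *likely* if its complement has probability $\lesssim n^{-3p}$. We use two standard inequalities, with $n'\ge n/3$.

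**Bernstein's inequality** [11]: *If $|\varphi|\le b$ and $\int\varphi^2dG\le V$, then for $l=1,2$, with probability at least $1-2n^{-3p-1}$,*
$$\Big|\int\varphi\,d(\mathbb P_l-G)\Big|\le C_p\big(\sqrt V\,t_n+bt_n^2\big).$$

**Chernoff's inequality:** *If $S$ is binomial with $n'$ trials and success probability at least $\pi>0$, then $\mathbf P(S/n'\le\pi-x)\le\exp\{-n'x^2/(2\pi)\}$ for $x>0$.*

**Lemma 3.1.** *Let $\beta_\lambda=\langle f,\Psi_\lambda\rangle$. On a likely event,*
$$\|\mathscr Pe\|_\infty\lesssim\tau,\qquad|\langle e,\Psi_\lambda\rangle|\lesssim\min\{|\beta_\lambda|,\tau\}\quad\text{for all }\lambda .$$

*Proof.* Let $B=\max_QG(Q)/\mu(Q)\in[1,L]$, over the cubes defining $\hat B$. These cubes have $\mu(Q)\ge t_n^2$. Bernstein's inequality and a union bound show that $\hat B\lesssim1$ is likely.

At a cube attaining $B$, Chernoff's inequality gives $\mathbf P(\hat B\le B/2)\le n^{-B/24}$. If $B\ge72p$, this is at most $n^{-3p}$. Otherwise $B\le72p\hat B$, because $\hat B\ge1$. In both cases $B\le72p\hat B$ is likely.

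For $\lambda\in\Lambda_j$ with $j\le j_1$, the support of $\Psi_\lambda$ is covered by cubes $Q$ of total measure $\lesssim2^{-jd}$. Hence $\int\Psi_\lambda^2dG\le CB$ and $\|\Psi_\lambda\|_\infty\le C/t_n$, where $C$ depends only on the basis and $d$. The same holds for the $\Phi_\lambda$. There are $O(n)$ such coefficients. So, for $\kappa\ge\kappa_0$, it is likely that each empirical coefficient is within $t:=\kappa\sqrt{\hat B}\,t_n\lesssim t_n$ of its mean. This proves the first bound.

The mean of $\hat b_\lambda$ is $\varepsilon\beta_\lambda$, since $\int\Psi_\lambda=0$. If $\hat b_\lambda$ is kept, its error is at most $t$, and $t<\varepsilon|\beta_\lambda|$. If it is discarded, the error is $\varepsilon|\beta_\lambda|\le3t$. For $j>j_1$ the error is $\varepsilon|\beta_\lambda|$, and $|\beta_\lambda|\lesssim L2^{-jd/2}\lesssim t_n$. Dividing by $\varepsilon$ proves the second bound. ∎

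The next lemma contains a weak-type estimate for thresholding, in the spirit of [16]. It has no extra logarithm at the critical index $p_*$.

**Lemma 3.2.** *Let $N\ge3$. On the event of Lemma 3.1,*
$$\frac1{\mu(A)}\int_A|e|\lesssim\rho\,\mu(A)^{-1/p_*}\quad\text{for every }A\subset\Omega\text{ with }\mu(A)>0,\tag{3.1}$$
$$\|e\|_p^p\lesssim\ell_NN^{-\gamma p},\qquad\text{and}\qquad\|e\|_\infty\lesssim N^{-\sigma/(2\sigma+d)}\ \text{ if }\sigma>0.\tag{3.2}$$

*Proof.* Write $e_j=\mathscr Q_je$. The sup-norm and Besov bounds on $f$ give $2^{jd/2}|\beta_\lambda|\lesssim\min\{1,2^{-j(s-d/r)}\}=2^{-j\sigma}$. By Lemmas 1.1 and 3.1,
$$\|e_j\|_r\lesssim2^{-js},\qquad\|e_j\|_\infty\lesssim\min\{2^{jd/2}\tau,\ 2^{-j\sigma}\}.\tag{3.3}$$
For $\sigma>0$, summing the second inequality gives the sup-norm bound.

Let $v=\mu(A)$ and let $J\ge0$ be real. Use the sup norm for $\mathscr Pe$ and for $j\le J$, and Hölder's inequality for $j>J$. This gives
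$$\frac1v\int_A|e|\lesssim2^{Jd/2}\tau+2^{-Js}v^{-1/r}.$$
The choice $2^{J(s+d/2)}=v^{-1/r}/\tau$ proves (3.1).

Suppose $p>p_*$, so that $p>r$. Interpolation in (3.3) gives
$$\|e_j\|_p\lesssim2^{-jsr/p}\min\{2^{jd/2}\tau,2^{-j\sigma}\}^{1-r/p}.$$
Let $2^J=N^{1/(2\sigma+d)}$. The right side increases geometrically for $j\le J$, with ratio $2^{(d/2)(1-p_*/p)}$, and decreases geometrically for $j>J$. Since $(s-\sigma)r=d_*$, we obtain
$$\|e\|_p\lesssim\tau+2^{-J(\sigma+d_*/p)}\lesssim N^{-\gamma}.$$

By (3.1), the decreasing rearrangement of $|e|$ satisfies $e^*(v)\lesssim\rho v^{-1/p_*}$. For $p<p_*$, integration gives $\|e\|_p\lesssim\rho$.

For $p=p_*$, put $v_0=\rho^{2p}$. The case already proved gives $\|e\|_{2p}\lesssim1$. Therefore
$$\|e\|_p^p\lesssim v_0^{1/2}\|e\|_{2p}^p+\rho^p\int_{v_0}^1\frac{dv}v\lesssim\rho^p\ln N.\qquad∎$$

**Lemma 3.3.** *Let $N\ge3$ and $\underline f(v)=\inf_{\mu(E)=v}v^{-1}\int_Ef$. On a likely event,*
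$$0\le\frac{\hat\theta-\theta}\varepsilon\lesssim\min_i\Big\{\underline f(v_i)+\rho\,v_i^{-1/p_*}+\tau v_i^{-1/2}\Big\}.$$

*Proof.* Condition on the first subsample, which fixes the sets $A_i$. There are at most $n$ of them. Since $G(A_i)\ge\theta v_i$ and $\theta\le1$, Chernoff's inequality gives
$$\mathbf P\big(\mathbb P_2(A_i)<\theta v_i-\kappa t_n\sqrt{v_i}\big)\le n^{-\kappa^2/6}.$$
Thus $\hat\theta\ge\theta$ is likely when $\kappa^2\ge6(3p+1)$.

Apply Bernstein's inequality to $I_{A_i}/v_i$ and use $v_i\ge t_n^2$. It is likely that, for all $i$,
$$\hat\theta\le\frac{G(A_i)}{v_i}+\frac{Ct_n}{\sqrt{v_i}}=\theta+\varepsilon\Big(\frac1{v_i}\int_{A_i}f+\frac{C\tau}{\sqrt{v_i}}\Big).$$
For every set $E$ of measure $v_i$, the definition of $A_i$ gives $\int_{A_i}\hat g\le\int_E\hat g$. Since $\hat g=\theta+\varepsilon(f+e)$,
$$\int_{A_i}f\le\int_Ef+\int_E|e|+\int_{A_i}|e|.$$
Now apply (3.1) to $E$ and to $A_i$. ∎

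**Proof of Theorem 1.1.**

We work first on the intersection of the likely events above. Let $\alpha<\infty$, and put
$$\zeta'=\min\Big\{\frac s{2s+d+\alpha d/r},\frac1{2+\alpha}\Big\},\qquad\delta=N^{-\zeta'}.$$
Then $\zeta'=\zeta$ if $\alpha\sigma\le d$, and $\zeta'=1/(2+\alpha)$ otherwise. The definition of $\zeta'$ gives
$$\rho\le\delta^{1+\alpha/p_*},\qquad\tau\le\delta^{1+\alpha/2}.$$

Choose a dyadic number $v\in(c_0\delta^\alpha/2,\,c_0\delta^\alpha]$. For large $N$ we have $v\ge c_0\tau^2/(2\delta^2)\ge t_n^2$, so $v$ is one of the $v_i$. By (1.3), $\underline f(v)\le\delta$. Lemma 3.3 therefore gives
$$|\hat\theta-\theta|\lesssim\varepsilon N^{-\zeta'}.$$
If $\sigma>0$, then for every $\alpha$ the identity $\theta=\operatorname{ess\,inf}g$ and (3.2) give
$$|\tilde\theta-\theta|\le\varepsilon\|e\|_\infty\lesssim\varepsilon N^{-\sigma/(2\sigma+d)}.$$

Let $(\bar\theta,\bar f)$ denote the relevant pair of estimators. For large $N$ we have $1-\bar\theta\ge\varepsilon/2\ge1/n$. Hence
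$$\bar f-f=\frac{\varepsilon e+(\bar\theta-\theta)(f-1)}{1-\bar\theta},\qquad\|\bar f-f\|_p\le2\|e\|_p+2L\frac{|\bar\theta-\theta|}\varepsilon .$$
Together with (3.2), this proves all the bounds on the likely event. In part (2) we use $\|e\|_p\le\|e\|_\infty$. In part (3) we use $\gamma\ge\sigma/(2\sigma+d)>1/(2+\alpha)$.

For every sample, $\|\hat g\|_\infty\lesssim n$, $|\bar\theta|\lesssim n$ and $\|\bar f\|_\infty\lesssim n^2$. The complement of the likely event thus contributes $O(n^{-p})$ to each risk. This is negligible, because $N\le n$ and $\varepsilon\ge n^{-1/2}$. ∎

We turn to the lower bounds. From now on $\varepsilon$ and $N$ are as in Theorem 1.2, so that $\ln N\sim\ln n$. The letter $c$ denotes a small constant, chosen last.

Fix a smooth density $f_0$ with $f_0=0$ on $\{x_1\le1/2\}$ and $f_0\ge1$ on $\{x_1\ge3/4\}$. Put $D=\{1/4<x_1\le1/2\}$. Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^d$.

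For $h$ with $1/(4h)\in\mathbb N$, divide $\{x_1\le1/4\}$ into $M=h^{-d}/4$ cubes $Q_i$ of side $h$. Let $Q_i'$ be the translate of $Q_i$ by $3/4$ in the first coordinate. Let $\chi_i$ be the rescaled copy of $\chi$ on $Q_i$ minus its copy on $Q_i'$. For $z\in[-1,1]^M$, set
$$u_z=f_0+\sum_iz_i\chi_i,\qquad g_z=1-\varepsilon+\varepsilon u_z,\qquad\delta_z=\max\{0,-\min_iz_i\}.$$
Since $g_0\ge1/2$,
$$\int\chi_i=0,\qquad\int\chi_i^2/g_0\le4h^d.\tag{3.4}$$

**Lemma 3.4.** *The density $g_z$ has the form (1.1) with*
$$\theta_z=1-\varepsilon(1+\delta_z),\qquad f_z=\frac{u_z+\delta_z}{1+\delta_z}.$$
*On $D$ we have $f_z=\delta_z/(1+\delta_z)$. If $\delta_z>0$, then $\mu\{f_z=0\}\ge2^{-d}h^d\,\#\{i:z_i=-\delta_z\}$. If $L$ is large enough and*
$$\|z\|_\infty\,h^{-s}\big(h^d\,\#\{i:z_i\ne0\}\big)^{1/r}\le1,\tag{3.5}$$
*then $\|f_z\|_{B^s_{r,q}}\le L$ and $\|f_z\|_\infty\le L$.*

*Proof.* We have $\int u_z=1$, $\min u_z=-\delta_z$, and $u_z=0$ on $D$. Also $u_z=z_i$ on a subcube of $Q_i$ of measure $2^{-d}h^d$. This gives the first three assertions. The $\chi_i$ have disjoint supports, so (1.2) bounds $\|\sum z_i\chi_i\|_{B^s_{r,q}}$ by a constant times the left side of (3.5). The sup-norm bound is immediate. ∎

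In particular, if $z\ge0$ satisfies (3.5) and $c_0\le1/4$, then $f_z\in\mathcal F_0^{s,r}$.

The lower bound for small $\alpha$ uses moment matching, a method from [17]. Carpentier et al. [18] used a one-sided version to estimate a minimum effect. Here the matching must cost only $O(w)$ of mass away from zero, so that the Besov constraint is respected.

**Lemma 3.5.** *Let $K\ge1$ be an integer and $0<w\le1/13$. There are probability measures $\pi_0$ on $[0,K^2]$ and $\pi_1$ on $\{-1\}\cup[0,K^2]$ with the following properties. Their moments agree up to order $K$, $\pi_1\{-1\}=w$, and each gives mass at most $13w$ to $\mathbb R\setminus\{0\}$.*

*Proof.* Lagrange interpolation gives $P(-1)=\sum_{k=0}^Ka_kP(k^2)$ for all polynomials $P$ of degree at most $K$, where
$$a_k=\prod_{0\le j\le K,\ j\ne k}\frac{-1-j^2}{k^2-j^2}.$$
Since $\prod_{j\ge1}(1+j^{-2})=\sinh\pi/\pi<4$, we have $|a_0|\le4$. For $k\ge1$, the absolute value of the numerator is at most $4(K!)^2/(1+k^2)$. That of the denominator equals $(K-k)!\,(K+k)!/2\ge(K!)^2/2$. Hence $|a_k|\le8/(1+k^2)$, and $\sum_k|a_k|\le13$.

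Taking $P=1$ gives $S:=\sum_k(a_k)_+=1+\sum_k(-a_k)_+\le13$. Let $\pi_0$ put mass $w(a_k)_+$ at $k^2$. Let $\pi_1$ put mass $w$ at $-1$ and mass $w(-a_k)_+$ at $k^2$. Add mass $1-wS$ at $0$ to both. ∎

**Proof of Theorem 1.2.**

*Part (1).* This is the usual Fano argument, carried out inside $\mathcal F_0^{s,r}$. Take $T$ disjoint groups of $H=\lfloor M/T\rfloor\ge16$ indices. Consider the vectors $z$ with one coordinate equal to $\delta\le1$ in each group and all other coordinates zero.

At most $2^TH^{T/4}\le H^{T/2}$ of these vectors differ from a given one in at most $T/4$ groups. So there is a family $\mathcal Z$ with $|\mathcal Z|\ge H^{T/2}\ge4$ whose members differ pairwise in more than $T/4$ groups. The corresponding $f_z$ are separated in $L^p$ by a constant multiple of $\delta(Th^d)^{1/p}$.

By (3.4), $\mathrm{KL}(g_z^{\otimes n},g_0^{\otimes n})\le4n\varepsilon^2\delta^2Th^d$. Suppose that (3.5) holds and
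$$n\varepsilon^2\delta^2h^d\le(\ln H)/32 .$$
Then the divergence is at most $\frac14\ln|\mathcal Z|$. By Fano's inequality, every rule for selecting $z$ errs with average probability at least $1-\frac14-\ln2/\ln|\mathcal Z|\ge\frac14$. Thus $R_n^*\gtrsim\delta(Th^d)^{1/p}$.

For $p<p_*$, take
$$h\sim(n\varepsilon^2)^{-1/(2s+d)},\qquad T=\lfloor M/16\rfloor,\qquad\delta=ch^s.$$
For $p\ge p_*$, take
$$h\sim N^{-1/(2\sigma+d)},\qquad T=\lceil h^{d_*-d}\rceil,\qquad\delta=ch^\sigma.$$
In the second case $Th^d\sim h^{d_*}$, $\ln H\sim\ln n$ and $\sigma+d_*/r=s$. In both cases the two conditions hold for small $c$, and part (1) follows.

*Part (2).* The classes increase with $\alpha$, so we may replace $\alpha$ by $\alpha_*$. This preserves the condition $\alpha(2s-d/r)>d$, because $d/\sigma$ satisfies it when $\sigma>0$. We may therefore assume $0<\alpha<\infty$ and $\alpha(s-d/r)\le d$.

Put $\Delta=N^{-\zeta}$ and $w=200\Delta^\alpha$, so that $w\to0$. Let $h$ be the largest admissible number with $h^d\le N^{2\zeta-1}$. Since $1/\zeta-2=(d/s)(1+\alpha/r)$, we have $M\lesssim n$ and
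$$h^s\sim\Delta^{1+\alpha/r},\qquad n\varepsilon^2h^d\Delta^2\le\ln n,\tag{3.6}$$
$$wM\ge50\,\Delta^{\{\alpha(s-d/r)-d\}/s}\ge50,\qquad w^2M\sim\Delta^{\{\alpha(2s-d/r)-d\}/s}.\tag{3.7}$$

Under hypothesis $l\in\{0,1\}$, let $z_i=\delta\xi_i$, where the $\xi_i$ are independent with law $\pi_l$. We use two choices.

- **(a)** If $\alpha(2s-d/r)>d$, take $\delta=c\Delta$. Let $\pi_0$ be the point mass at $0$, and let $\pi_1$ have masses $w$ at $-1$ and $1-w$ at $0$.
- **(b)** In general, take $K=\lceil\ln n\rceil$, $\delta=c\Delta/K^2$, and the measures of Lemma 3.5.

In both cases $\|z\|_\infty\le c\Delta$. Let $\mathbf M_l$ be the resulting mixture law of the sample.

*Step 1: the priors are concentrated on the class.* Let $Z_0$ be the event that at most $26wM$ coordinates are nonzero. Let $Z_1$ require in addition that at least $wM/2$ coordinates equal $-\delta$. By Chebyshev's inequality and (3.7), $Z_l$ has prior probability at least $0.9$ under hypothesis $l$. By (3.6), condition (3.5) holds on $Z_l$ for small $c$.

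Under hypothesis $0$ we have $z\ge0$, so $f_z\in\mathcal F_0^{s,r}$ on $Z_0$. Under hypothesis $1$, Lemma 3.4 gives, on $Z_1$,
$$\mu\{f_z=0\}\ge2^{-d-3}w\ge2^{-d-3}\delta^\alpha,\qquad\mu\{f_z\le\delta\}\ge\mu(D)=1/4.$$
These bounds imply (1.3) for $t\le\delta$ and for $t\ge\delta$ respectively, provided $c_0\le2^{-d-3}$. So $f_z\in\mathcal F_\alpha^{s,r}$ under both hypotheses, and $\theta_z\le1-\varepsilon$.

*Step 2: the total variation distance $\mathrm{TV}(\mathbf M_0,\mathbf M_1)$ tends to zero.* In case (a) we use the second moment method for sparse mixtures [19]. Let $\xi'$ be an independent copy of $\xi$. By (3.4) and (3.6),
$$\int\frac{(d\mathbf M_1)^2}{d\mathbf M_0}=\mathrm E\Big(1+\varepsilon^2\delta^2\sum_i\xi_i\xi_i'\int\frac{\chi_i^2}{g_0}\Big)^n\le\mathrm E\exp\Big(4c^2\ln n\sum_i\xi_i\xi_i'\Big)\le\exp\big(w^2Mn^{4c^2}\big).$$
By (3.7), $w^2M\le n^{-\eta'}$ for large $n$, with $\eta'>0$ independent of $c$. The right side tends to $1$ when $4c^2<\eta'$.

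In case (b), put $U_i=Q_i\cup Q_i'$. The probabilities $p_i=\int_{U_i}g_z$ do not depend on $z$. Condition on which set $U_i$, if any, contains each observation. This information has the same law under both mixtures. Given it, the groups of observations in different sets $U_i$ are independent under each mixture. The observations outside $\bigcup_iU_i$ have the same law under both.

Let $n_i$ be the number of observations in $U_i$. Given $z_i$, each has density $1+z_iY_i$ with respect to the law $g_0I_{U_i}/p_i$, where $Y_i=\varepsilon\chi_i/g_0$. Under that law, $Y_i$ has mean zero and variance $V_i\le4\varepsilon^2h^d/p_i$.

Expand $\prod_{l=1}^{n_i}(1+z_iY_i(x_l))$ in powers of $z_i$. The coefficients are orthogonal, and the $k$th has squared norm $\binom{n_i}kV_i^k$. The $k$th moments of $z_i$ under the two priors agree for $k\le K$, and differ by at most $2(c\Delta)^k$ for $k>K$. The conditional total variation distance $\mathrm{TV}_i$ for group $i$ therefore satisfies
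$$\mathrm{TV}_i^2\le4\sum_{k>K}\binom{n_i}kV_i^k(c\Delta)^{2k}.$$
Now $\mathrm E\binom{n_i}k=\binom nkp_i^k\le(np_i)^k/k!$. Using (3.6) and $k!\ge(k/\mathrm e)^k$,
$$\mathrm E\,\mathrm{TV}_i^2\le4\sum_{k>K}\frac{(4c^2\ln n)^k}{k!}\le4\sum_{k>K}(4\mathrm ec^2)^k\le n^{-4}$$
when $4\mathrm ec^2\le\mathrm e^{-4}$. Hence $\mathrm{TV}(\mathbf M_0,\mathbf M_1)\le\sum_i\mathrm E\,\mathrm{TV}_i\le Mn^{-2}\to0$.

*Step 3: reduction to testing.* Under hypothesis $0$ we have $\int_Df_z=0$. Under hypothesis $1$ we have $\int_Df_z\ge\delta/8$ on $Z_1$. Given an estimator $\bar f$, decide for hypothesis $1$ when $\int_D\bar f>\delta/16$.

By Step 2, the two Bayes error probabilities sum to at least $1-o(1)$. Removing the complements of $Z_0$ and $Z_1$ lowers this sum by at most $0.2$. So, for large $n$, the test errs with probability at least $1/3$ at some parameter in the class. An error forces $\|\bar f-f_z\|_p\ge\|\bar f-f_z\|_1\ge\delta/16$. Thus $R_n^*\gtrsim\delta$, which proves part (2).

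*The final assertions.* If $\alpha=0$ or $r=\infty$, then $\zeta=s/(2s+d)\ge\gamma$. Part (1) then matches Theorem 1.1 within a factor $\ln n$.

Otherwise $\zeta<s/(2s+d)$. The factor $\ell_N$ is then absorbed, because $\gamma>\zeta$ at $p=p_*$. So Theorem 1.1 gives $R_n^*\lesssim N^{-\min\{\gamma,\zeta\}}$. If $\gamma\le\zeta$, then $p>p_*$, and part (1) matches this bound. If $\zeta<\gamma$, part (2) matches it within $(\ln n)^2$, and up to constants when $\alpha(2s-d/r)>d$. ∎

**Proof of Theorem 1.3.**

We compare a smooth function having a narrow dip with a rougher function in which the dip is filled. The last step is a constrained risk argument in the manner of Brown and Low [20].

Put $y=(x_1+\dots+x_d)/d$. Choose a smooth density $f_*=F(y)$ such that
$$F(y)=y^k\text{ on }[0,1/4],\qquad F=0\text{ on }[3/8,1/2],\qquad F\ge1\text{ on }[3/4,1].$$
Such a density exists: start with $0\le F\le1$, and add a bump supported in $(1/2,3/4)$ to normalize. Let $D'=\{3/8\le y\le1/2\}$, which has positive measure.

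Fix a smooth $\omega:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $h\le1/8$, set
$$b_h(x)=\omega(y/h)-\omega((1-y)/h).$$
By symmetry $\int b_h=0$, and the support of $b_h$ has measure $\lesssim h^d$. Take $h=cN^{-1/(2k+d)}$ and $\delta=h^k$, and define
$$u^{(0)}=f_*-\delta b_{1/8},\qquad u^{(1)}=u^{(0)}+\delta b_h,\qquad g^{(l)}=1-\varepsilon+\varepsilon u^{(l)}.$$

The minimum of $u^{(0)}$ is $-\delta$, attained at the origin. Thus $g^{(0)}$ has mixing proportion $1-\varepsilon(1+\delta)$ and component $f^{(0)}=(u^{(0)}+\delta)/(1+\delta)$. This component is bounded in $C^m$, uniformly in $n$. On $\{y\le1/8\}$ it is at most $y^k$. Since $\{y\le t\}\supset[0,t]^d$,
$$\mu\{f^{(0)}\le t\}\ge8^{-d}t^{d/k},\qquad0<t\le1.$$
Hence $f^{(0)}\in\mathcal F^{s,r}_\alpha$ for large $L$ and small $c_0$.

Next, $u^{(1)}\ge0$. Indeed, it equals $y^k$ for $y\le h$, and it is at least $y^k-\delta\ge0$ for $h\le y\le1/4$. It equals $f_*$ for $1/4\le y\le3/4$, and it is at least $1-\delta$ for $y\ge3/4$. Moreover $u^{(1)}$ vanishes on $D'$, and (1.2) gives
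$$\|\delta b_h\|_{B^{s_1}_{r_1,q}}\lesssim h^{k+d/r_1-s_1}=1.$$
So $g^{(1)}$ has mixing proportion $1-\varepsilon$ and component $f^{(1)}=u^{(1)}\in\mathcal F_0^{s_1,r_1}$.

Let $\mathbf P_l$ be the law of the sample under $g^{(l)}$. Since $g^{(1)}\ge1/2$,
$$\int\frac{(d\mathbf P_0)^2}{d\mathbf P_1}\le\exp\big(Cn\varepsilon^2h^{2k+d}\big)=n^{Cc^{2k+d}},$$
with $C$ independent of $c$. Consider the event
$$E=\Big\{\int_{D'}\bar f>\mu(D')\delta/4\Big\}.$$
Because $f^{(1)}=0$ on $D'$, Markov's inequality and (1.5) give $\mathbf P_1(E)\lesssim(N^{-\gamma'}/\delta)^p$. For large $n$ this is at most $n^{-\eta'}$, with $\eta'>0$ independent of $c$. Choose $c$ so that $Cc^{2k+d}<\eta'$. The Cauchy–Schwarz inequality yields
$$\mathbf P_0(E)\le\big(n^{Cc^{2k+d}}\,\mathbf P_1(E)\big)^{1/2}\to0.$$
On $D'$ we have $f^{(0)}=\delta/(1+\delta)\ge\delta/2$. Outside $E$, therefore, $\|\bar f-f^{(0)}\|_p\ge\mu(D')\delta/4$. Since $\delta\sim N^{-k/(2k+d)}$, the theorem follows. ∎

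## 4. Conclusions

The known mixing proportion in [1] can be replaced by the tail condition (1.3). For bounded Besov densities, under the assumptions of Theorem 1.2, the minimax exponent then becomes $\min\{\gamma,\zeta\}$. The estimator $\hat f$ attains it when $\alpha\sigma\le d$, and $\tilde f$ attains it when $\alpha\sigma\ge d$. No single estimator does so on all the classes.

Two points remain open. Outside the range stated in Theorem 1.2, we have not determined the exact power of $\ln n$ in the minimax risk. The cost of adaptation is identified exactly only for $\alpha=d/k$ with $k$ an integer less than $\sigma$.
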